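\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ser}{\K[[x]]}
\newcommand{\Cost}{\mathsf{C}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Dl}{\boldsymbol{\Delta}}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\col}{col}

\title{Computing the Hermite normal form of a polynomial matrix\\
with no logarithmic factor in the $n^{\omega}d$ term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
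\maketitle

\begin{abstract}
Let $\K$ be any field, and fix an algorithm that multiplies $n\times n$ matrices over $\K$ in $O(n^{\omega})$ operations, where $2<\omega\le 3$. We show that the Hermite normal form of a nonsingular matrix $\mat F\in\K[x]^{n\times n}$ of degree at most $d\ge1$ can be computed deterministically with $O(n^{\omega}d+n^{2}d\log^{c}(2d))$ field operations, where $c$ depends only on $\omega$. This is $O(n^{\omega}d)$ whenever $\log^{c}(2d)\le n^{\omega-2}$, and in particular when $d$ is polynomially bounded in $n$. Earlier bounds multiply $n^{\omega}d$ by logarithms of both $n$ and $d$. The main tool is an algorithm of the same cost for shifted minimal order bases of dimension $n$ and order $d$.
\end{abstract}

\section{Introduction}

Every nonsingular matrix $\mat F\in\K[x]^{n\times n}$ can be brought by unimodular column operations to a unique matrix
\[
\mat H=\begin{bmatrix}h_{11}&&\\ \vdots&\ddots&\\ h_{n1}&\cdots&h_{nn}\end{bmatrix}
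\]
with monic diagonal entries and $\deg h_{ij}<\deg h_{ii}$ for $j<i$. This is the (column) Hermite normal form of $\mat F$. We study the number of operations in $\K$ needed to compute it, in terms of $n$, a bound $d\geq 1$ on the degree of $\mat F$, and the exponent $\omega$ of the matrix multiplication algorithm in use. The notation $O^{\sim}$ suppresses logarithmic factors.

Algorithms of cost $O^{\sim}(n^{\omega+1}d)$ date from the 1990s \cite{HM91,SL96,V96}, and Mulders and Storjohann \cite{MS03} gave one of cost $O(n^{3}d^{2})$. Gupta and Storjohann \cite{GS11} reached $O^{\sim}(n^{3}d)$ with a Las Vegas algorithm. Zhou and Labahn \cite{ZL16} obtained $O^{\sim}(n^{\omega}d)$ deterministically. Labahn, Neiger and Zhou \cite{LNZ17} then replaced $d$ by $\lceil D(\mat F)/n\rceil$, where
\[
D(\mat F)=\max_{\pi\in S_n}\sum_{i=1}^{n}\max(0,\deg f_{i,\pi(i)})
\]
is the generic determinant bound of \cite{GSSV12}. It is at most the sum of the column degrees and at most the sum of the row degrees. Theirs is still the reference bound for general matrices; see \cite{BNP26}, which treats structured ones.

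Polynomial matrix multiplication reduces to Hermite form computation (Remark~\ref{rem:lower}), so what separates these bounds from the cost of a product is a number of logarithmic factors. Some such factors have been removed for related problems. Neiger and Pernet \cite{NP21} find the determinant of a \emph{reduced} matrix in $O(n^{\omega}\mathsf M(d)\log (2d))$ operations, with $\mathsf M$ the cost of polynomial multiplication. They point out that the known algorithms for column bases and for column reduction, both of which are used in \cite{ZL16,LNZ17}, lose factors $\log n$. Neiger, Pernet and Villard \cite{NPV24} compute maximal Krylov bases, and hence the diagonal degrees of the Hermite form of a matrix $x\mat I-A$, in $O(n^{\omega}\log\log n)$ operations.

The logarithms have two origins. Factors $\log n$ come from searching for unknown degrees and from high-order lifting \cite{S03}. A factor $\log d$ comes from the order basis algorithm of Giorgi, Jeannerod and Villard \cite{GJV03}, on which the fastest Hermite form algorithms are built. Like the half-gcd algorithm, it replaces a problem of order $d$ by two of order $d/2$. Each of the $\log d$ levels of this recursion costs at least $n^{\omega}d$ in the analysis, even for generic input.

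In this paper we remove both kinds of factors from the term $n^{\omega}d$. For any field and any fixed feasible $\omega\in(2,3]$, we compute the Hermite form of a nonsingular matrix deterministically with
\begin{equation}\label{eq:main}
O\bigl(n^{\omega}d+n^{2}d\log^{c}(2d)\bigr)
\end{equation}
field operations, where one may take $d=\max(1,\lceil D(\mat F)/n\rceil)$ (Theorem~\ref{thm:main}). The cost is thus $O(n^{\omega}d)$ for all $d$ up to $2^{n^{\varepsilon}}$, for some $\varepsilon>0$. In that range it matches, up to a constant, the cost of a single product by evaluation and interpolation. With $d$ a bound on the degree, we also get (\ref{eq:main}) for the determinant and for a column reduced form of a nonsingular matrix.

As in \cite{NP21,NPV24}, the multiplication algorithm is fixed. Without this convention logarithms could be hidden by lowering $\omega$ slightly. The result is new already for $\omega=3$, where it gives $O(n^{3}d)$ in the range above. It is an asymptotic result: the constant $c$ and the constant in the $O$ are very large, and we claim no gain when $n$ is fixed and $d$ grows.

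The main new ingredient is an order basis algorithm of cost (\ref{eq:main}) (Theorem~\ref{thm:order}). It reduces a problem of dimension $m$ and order $d$ to a bounded number of problems $(m_j,d_j)$ with $\sum m_j^{\omega}d_j\le\frac34m^{\omega}d$, so that the costs of the levels form a geometric series. The subproblems are overlapping diagonal blocks of a triangular basis. This idea is borrowed from block reduction of Euclidean lattices \cite{Sch87,NS16}. Kirchner, Espitau and Fouque \cite{KEF21} and Ryan and Heninger \cite{RH23} also tie the precision of a recursive call to the Gram--Schmidt profile, with analyses that rest on heuristics. Here we need an order of the blocks that gives the factor $\frac34$ in the worst case, and Section~\ref{sec:schedule} provides one.

For the Hermite form itself we keep the two stages of \cite{GS11,ZL16}: first the diagonal, then the other entries. To avoid factors $\log n$ we compute remainders modulo $\mat F$ by a recursion on the dimension, which needs neither high-order lifting nor a reduced input. These remainders then give column reduction and column bases.

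Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:order} gives the order basis algorithm, and Section~\ref{sec:kernel} applies it to kernel bases and remainders. The diagonal of the Hermite form is found in Section~\ref{sec:diag} and the whole form in Section~\ref{sec:hermite}. We close with some open questions.

\section{Preliminaries}\label{sec:prelim}

This section fixes the cost model and recalls shifted degrees, the three kinds of bases that we use, and partial linearization. We write $\N=\{0,1,2,\dots\}$, $a_+=\max(a,0)$, and $|\vec s|$ for the sum of the entries of $\vec s$. Logarithms are in base $2$.

\subsection{Cost Model}

We count arithmetic operations and zero tests in $\K$. Implied constants may depend on the matrix multiplication algorithm and on the characteristic of $\K$. Inverses and column rank profiles of matrices over $\K$ with dimensions in $O(n)$ cost $O(n^{\omega})$ \cite{BH74,IMH82}. Products, gcds, multipoint evaluation and interpolation of polynomials have quasi-linear cost \cite{GG13}. For real $d\ge1$ put
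\[
\Cost(n,d)=n^{\omega}d+n^{2}d\log^{c}(2nd).
\]
A bound $O(\Cost(n,d))$ is meant to hold for some $c$ depending only on $\omega$, and $c$ may grow from one statement to the next. Since $n^{2}\log^{c}n=O(n^{\omega})$, such a bound is of the form (\ref{eq:main}). The next lemma is a combination of known techniques.

\begin{lem}\label{lem:mult}
Two matrices in $\K[x]^{n\times n}$ of degree at most $d$ can be multiplied with a cost of $O(\Cost(n,d))$. The same bound holds for inverting modulo $x^{d}$ a matrix with invertible constant term.
\end{lem}
\begin{proof}
In characteristic zero, evaluate and interpolate at $2d+1$ points. In characteristic $p$, let $k=\lceil\log(2d+1)\rceil$ and let $\varphi\in\mathbb F_p[x]$ be irreducible of degree $2k$. The ring $R=\K[x]/(\varphi)$ contains $\mathbb F_{p^{2k}}$. Write each entry as $f(x,x^{k})$ with $\deg_xf(x,y)<k$ and $\deg_yf(x,y)\le d/k$. It suffices to multiply over $R[y]$, which we do by evaluation and interpolation at $2\lfloor d/k\rfloor+1$ points of $\mathbb F_{p^{2k}}$. Multiplication in $\mathbb F_{p^{2k}}$ has bilinear rank $O(k)$ over $\mathbb F_p$ \cite{CC88,B99}. A matrix product over $R$ therefore takes $O(k)$ matrix products over $\K$ and $O(n^{2}k^{2})$ further operations. In total there are $O(d)$ matrix products over $\K$. Inversion follows by Newton iteration.
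\end{proof}

The constants from $\mathbb F_p$ used here do not depend on the input matrices, and for fixed $p$ they can be found in time polynomial in $\log d$. For $\varphi$ this is \cite{Sh90}. For the bilinear algorithm, apply the same splitting twice more to the products in $R$; the extension degree is then $O(\log\log\log d)$ and exhaustive search suffices.

\begin{lem}\label{lem:halve}
Let $\xi\ge n$. Suppose that on input of size $n'\le n$ an algorithm spends $O(\Cost(n',\xi/n'))$ operations and, if $n'>1$, calls itself at most twice with sizes at most $\lceil n'/2\rceil$. Then its total cost on input of size $n$ is $O(\Cost(n,\xi/n))$.
\end{lem}
\begin{proof}
At depth $k\le\lceil\log n\rceil$ there are at most $2^{k}$ calls, of size at most $3n/2^{k}$. Together they spend $O(2^{-k(\omega-2)}n^{\omega-1}\xi+n\xi\log^{c}(2\xi))$ operations. Sum over $k$ and increase $c$ by one.
\end{proof}

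\subsection{Shifted Degrees}

For a matrix of Laurent polynomials, $\deg$ and $\val$ denote the largest and the smallest exponent that occurs. Given a shift $\vec s\in\Z^{m}$, let $x^{\vec s}=\diag(x^{s_1},\dots,x^{s_m})$. The \emph{$\vec s$-degree} of a nonzero column $\mat p$ is $\deg(x^{\vec s}\mat p)$, and its \emph{leading vector} is the leading coefficient of $x^{\vec s}\mat p$. The list of $\vec s$-degrees of the columns of $\mat P$ is $\cdeg_{\vec s}\mat P$. We call $\mat P$ \emph{$\vec s$-reduced} if its leading vectors are linearly independent. For $\vec s=0$ we write $\cdeg\mat P$ and say \emph{column reduced}.

Let $\mat P$ be $\vec s$-reduced with $\cdeg_{\vec s}\mat P=\vec t$. Then $x^{\vec s}\mat Px^{-\vec t}$ is a matrix over $\K[x^{-1}]$ whose constant term has full column rank. This gives the \emph{predictable-degree property} \cite{K80}: we have $\cdeg_{\vec s}(\mat P\mat Q)=\cdeg_{\vec t}\mat Q$, and $\mat P\mat Q$ is $\vec s$-reduced if $\mat Q$ is $\vec t$-reduced. If $\mat P$ is square, then also $\deg\det\mat P=|\vec t|-|\vec s|$.

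\subsection{Order Bases, Kernel Bases and Column Bases}

\begin{defn}
Let $\mat A\in\K[x]^{r\times m}$. An \emph{order basis} of $\mat A$ at order $d$, a \emph{kernel basis} of $\mat A$ and a \emph{column basis} of $\mat A$ are matrices whose columns form a basis of, respectively,
\[
\{\mat p\in\K[x]^{m}:\mat A\mat p\equiv0\bmod x^{d}\},\qquad
\{\mat p\in\K[x]^{m}:\mat A\mat p=0\},\qquad
\col\mat A=\mat A\,\K[x]^{m}.
\]
A basis is \emph{$\vec s$-minimal} if it is $\vec s$-reduced.
\end{defn}

The first statement below is the algorithm of \cite{GJV03}, in the form for arbitrary shifts given in \cite[Section 3]{JNV20}, run with the multiplication of Lemma~\ref{lem:mult}. The second is \cite[Theorem 3.4]{ZLS12}.

\begin{thm}\label{thm:pm}
For $r\le m$ and any $\vec s\in\Z^{m}$, an $\vec s$-minimal order basis of $\mat A$ at order $d$, of degree at most $d$, can be computed with a cost of $O(\Cost(m,d)\log(2d))$.
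\end{thm}

\begin{thm}\label{thm:kerdeg}
If $\vec s\in\N^{m}$ and $\cdeg\mat A\le\vec s$, then every $\vec s$-minimal kernel basis $\mat N$ of $\mat A$ satisfies $|\cdeg_{\vec s}\mat N|\le|\vec s|$.
\end{thm}

\subsection{Partial Linearization}

Unbalanced degrees are handled by cutting polynomials into pieces, as in \cite{S06,GSSV12}. Fix an integer $d\ge1$ and let $\vec s\in\N^{n}$. Consider the pairs $(i,a)$ with $1\le i\le n$ and $0\le a\le\lfloor s_i/d\rfloor$. Their number $\bar n$ is at most $n+|\vec s|/d$. Let $\mat E_{\vec s}$ be the $\bar n\times n$ matrix whose row $(i,a)$ is $x^{ad}e_i^{T}$. Let $\Dl_{\vec s}$ be the $(\bar n-n)\times\bar n$ matrix with rows $x^{d}e_{(i,a)}^{T}-e_{(i,a+1)}^{T}$ for $a<\lfloor s_i/d\rfloor$. The following facts are immediate.
\begin{enumerate}
\item[(L1)] A polynomial matrix $\mat A$ with $\cdeg\mat A\le\vec s$ can be written $\mat A=\bar{\mat A}\mat E_{\vec s}$ with $\deg\bar{\mat A}<d$, by copying coefficients.
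\item[(L2)] $\Dl_{\vec s}$ is surjective over $\K[x]$, and $\mat E_{\vec s}$ is a kernel basis of it.
\item[(L3)] $\Dl_{\vec s}^{T}$ is a kernel basis of $\mat E_{\vec s}^{T}$. It is column reduced, with all column degrees equal to $d$.
\end{enumerate}
They give a version of the unbalanced multiplication of \cite[Theorem 3.7]{ZLS12}.

\begin{lem}\label{lem:unbal}
Let $\mat A$ and $\mat B$ be polynomial matrices with dimensions in $O(n)$. Suppose that $\cdeg\mat A\le\vec s$ and $\cdeg_{\vec s}\mat B\le\vec t$, where $\vec s,\vec t$ are nonnegative and $|\vec s|,|\vec t|\in O(nd)$. Then $\cdeg(\mat A\mat B)\le\vec t$, and $\mat A\mat B$ can be computed with a cost of $O(\Cost(n,d))$.
\end{lem}
\begin{proof}
The degree bound is clear. Likewise $\cdeg(\mat E_{\vec s}\mat B)\le\vec t$, so (L1) gives $\mat A=\bar{\mat A}\mat E_{\vec s}$ and $\mat E_{\vec s}\mat B=\bar{\mat B}\mat E_{\vec t}$. Then $\mat A\mat B=(\bar{\mat A}\bar{\mat B})\mat E_{\vec t}$, which takes one product as in Lemma~\ref{lem:mult} and $O(n^{2}d)$ additions.
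\end{proof}

\section{Computing Order Bases}\label{sec:order}

In this section we remove the factor $\log(2d)$ from the term $m^{\omega}d$ in Theorem~\ref{thm:pm}. Until Theorem~\ref{thm:order} we assume that $\mat A\in\K[x]^{m\times m}$ has degree less than $d$, that $m$ is a power of two, and that the shift $\vec s$ is nondecreasing.

\subsection{Frames and Profiles}

Let
\[
\mat B=\begin{bmatrix}x^{-d}\mat A\\ \mat I\end{bmatrix},\qquad
\mathcal M=\{\mat p\in\K[x,x^{-1}]^{m}:\mat B\mat p\in\Ser^{2m}\}.
\]
The order bases of $\mat A$ at order $d$ are the bases of $\mathcal M$. Our algorithm maintains a matrix that is always $\vec s$-reduced, and turns it step by step into such a basis.

\begin{defn}
A \emph{frame} is an $\vec s$-reduced matrix $\mat V\in\mathrm{GL}_m(\K[x,x^{-1}])$. Its \emph{height} is the largest of $d$, $\deg\mat V$, $-\val\mat V$ and $-\val\mat V^{-1}$. Let $\mat T$ be an upper triangular $m\times m$ matrix whose rows generate the same $\Ser$-module as the rows of $\mat B\mat V$, and let $\vec u=\cdeg_{\vec s}\mat V$. The \emph{profile} of $\mat V$ is the list $\vec t$ with
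\[
t_i=u_i-\val\mat T_{ii}.
\]
For an interval $I\subseteq\{1,\dots,m\}$ we put $\gap(I)=\max\{t_i-t_j:i,j\in I,\ i\le j\}$.
\end{defn}

Two choices of $\mat T$ differ by an upper triangular factor in $\mathrm{GL}_m(\Ser)$, so the profile is well defined. It does not change when columns of $\mat V$ are multiplied by powers of $x$. An interval has gap zero exactly when $\vec t$ is nondecreasing on it, and we then call it \emph{sorted}.

We start from the frame $\mat V=\mat I$. The row module of $\mat B$ lies between $\Ser^{1\times m}$ and $x^{-d}\Ser^{1\times m}$, so $s_i\le t_i\le s_i+d$. As $\vec s$ is nondecreasing, the initial gap of $\{1,\dots,m\}$ is at most $d$.

\begin{lem}\label{lem:triang}
Given a frame of height $h$, a matrix $\mat T$ as above can be computed with a cost of $O(\Cost(m,h))$. Its entries are Laurent polynomials with exponents in $[-2h,h]$, its diagonal entries are powers of $x$, and $\val\mat T^{-1}\ge-h$.
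\end{lem}
\begin{proof}
The row module $\mathcal L$ of $x^{2h}\mat B\mat V$ lies in $\Ser^{1\times m}$. It contains the rows of $x^{2h}\mat V$, and therefore $x^{3h}\Ser^{1\times m}$.

We apply recursive LU decomposition \cite{BH74} to $x^{2h}\mat B\mat V$ over $\K[x]/(x^{3h+1})$. It factors a panel of $w$ columns, up to a row permutation, as a unit lower trapezoidal matrix times a $w\times w$ upper triangular one. For $w=1$, move an entry of least valuation to the top; it divides the others. For $w>1$, factor the left half, form the Schur complement in the right half, and factor that. Only unit triangular matrices are inverted in this step. A panel of width $w$ costs $O((m/w)\Cost(w,h))$ apart from its recursive calls, and there are $m/w$ such panels. The sum over $w=1,2,4,\dots,m$ is $O(\Cost(m,h))$, since $\omega>2$.

Scale the rows of the triangular factor by units so that its nonzero diagonal entries are powers of $x$, and lift it to a triangular matrix $\mat U$ of degree at most $3h$. The rows of $\mat U$ together with $x^{3h+1}\Ser^{1\times m}$ generate $\mathcal L$, and $x^{3h+1}\Ser^{1\times m}\subseteq x\mathcal L$. By Nakayama's lemma the rows of $\mat U$ alone generate $\mathcal L$. In particular $x^{3h}\mat U^{-1}$ has entries in $\Ser$. Take $\mat T=x^{-2h}\mat U$.
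\end{proof}

The next lemma plays the role of size reduction for Euclidean lattices.

\begin{lem}\label{lem:size}
Let $\mat C$ be a unit upper triangular $k\times k$ matrix of Laurent polynomials with exponents in $[-h,h]$, and suppose $\val\mat C^{-1}\ge-h$. With a cost of $O(\Cost(k,h))$ we can compute a unit upper triangular $\mat Z$ over $\K[x^{-1}]$ such that $\mat Y=\mat C\mat Z$ is over $\K[x]$. Moreover $\val\mat Z\geq -h$ and $\val\mat Z^{-1}\ge-h$.
\end{lem}
\begin{proof}
The bounds hold for any solution, as $\mat Z=\mat C^{-1}\mat Y$ and $\mat Z^{-1}=\mat Y^{-1}\mat C$. Split $\mat C$ into halves, with diagonal blocks $\mat C_1,\mat C_2$ and upper right block $\mat C_{12}$. The diagonal blocks satisfy the hypotheses, so we find $\mat Z_i$ and $\mat Y_i=\mat C_i\mat Z_i$ recursively. Write $\mat Y_1^{-1}\mat C_{12}\mat Z_2=\mat X_-+\mat X_+$, where $\mat X_-$ collects the negative powers of $x$, and set
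\[
\mat Z=\begin{bmatrix}\mat Z_1&-\mat Z_1\mat X_-\\0&\mat Z_2\end{bmatrix},
\qquad\text{so that}\qquad
\mat C\mat Z=\begin{bmatrix}\mat Y_1&\mat Y_1\mat X_+\\0&\mat Y_2\end{bmatrix}.
\]
To find $\mat X_-$ we only need $\mat Y_1^{-1}$ modulo $x^{2h}$. Lemmas~\ref{lem:mult} and~\ref{lem:halve} give the cost.
\end{proof}

\subsection{Reducing a Window}

The basic step sorts the profile on an interval $I$. Its point is that the recursive call has order $\gap(I)$, which can be much smaller than $d$.

\begin{lem}\label{lem:window}
Let $\mat V$ be a frame of height $h$ and profile $\vec t$, and let $I$ be an interval with $g=\gap(I)\le d$. We can compute a frame $\mat V'$ of height $O(h)$, and its profile $\vec t\,'$, such that
\begin{enumerate}
\item[(R1)] $\vec t\,'$ equals $\vec t$ outside $I$, is nondecreasing on $I$, and has the same sum as $\vec t$;
\item[(R2)] $\sum_{i\le p}t'_i\le\sum_{i\le p}t_i$ for every $p$;
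\item[(R3)] $\sum_{i\in I}(\theta-t'_i)_+\le\sum_{i\in I}(\theta-t_i)_+$ for every real $\theta$.
\end{enumerate}
This takes $O(\Cost(m,h))$ operations and, if $g>0$, one computation of a shifted minimal order basis of degree at most $g$ for an $|I|\times|I|$ matrix at order $g$. If $I=\{1,\dots,m\}$, then $\mat V'$ is an $\vec s$-minimal basis of $\mathcal M$.
\end{lem}
\begin{proof}
Compute $\mat T$ by Lemma~\ref{lem:triang}. For $i\in I$ let $\sigma_i=\min\{t_j:j\in I,\ j\ge i\}$ and $e_i=t_i-\sigma_i$. Then $\vec\sigma$ is nondecreasing and $0\le e_i\le g$. For each $i\in I$, multiply column $i$ of both $\mat V$ and $\mat T$ by $x^{\sigma_i-u_i}$. As $|\sigma_i-u_i|\le3h$, all exponents stay in $O(h)$. Column $i$ of $\mat V$ now has $\vec s$-degree $\sigma_i$, and $\mat T_{ii}=x^{-e_i}$.

Let $\mat T_I$ be the diagonal block of $\mat T$ on $I$. Its inverse is the corresponding block of $\mat T^{-1}$. So Lemma~\ref{lem:size} applies to $\mat C=x^{\vec e}\mat T_I$ with a parameter in $O(h)$, and gives $\mat T_I\mat Z=x^{-\vec e}\mat Y$. Since $\vec\sigma$ is nondecreasing and $\mat Z$ is unit upper triangular over $\K[x^{-1}]$, the matrix $\mat Z$ is $\vec\sigma$-reduced with $\cdeg_{\vec\sigma}\mat Z=\vec\sigma$.

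Let $\mat P$ be a $\vec\sigma$-minimal order basis of $x^{g}x^{-\vec e}\mat Y$ at order $g$, of degree at most $g$; if $g=0$ take $\mat P=\mat I$. Arrange its columns so that their $\vec\sigma$-degrees $(t'_i)_{i\in I}$ are nondecreasing. Because $\mat Y$ is unimodular, $\mat W=\mat Y^{-1}x^{\vec e}$ is a basis of the same module $\mathcal M_I$. Hence $\mat T_I\mat Z\mat P=\mat W^{-1}\mat P$ is unimodular. In particular $\det\mat P$ is a monomial and $\val\mat P^{-1}\ge-g$. Put
\[
\mat V'=\mat V\diag(\mat I,\mat Z\mat P,\mat I),
\]
with the middle block on $I$. By the predictable-degree property $\mat V'$ is a frame whose columns in $I$ have $\vec s$-degrees $t'_i$. Its height is $O(h)$. The matrix $\mat T\diag(\mat I,\mat Z\mat P,\mat I)$ is block upper triangular with a unimodular middle block. Row operations turn this block into the identity and leave the other two diagonal blocks alone. So the profile of $\mat V'$ is $t_i'$ on $I$ and $t_i$ elsewhere.

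For the inequalities, number the elements of $I$ from $1$. The matrix $\mat W$ is upper triangular with diagonal $x^{\vec e}$. Comparing $\det\mat W$ with $\det\mat P$ gives the equality of sums in (R1). Let $\mat W_p$ consist of the first $p$ columns of $\mat W$. The only nonzero $p\times p$ minor of $x^{\vec\sigma}\mat W_p$ has degree $t_1+\dots+t_p$. We have $\mat W_p=\mat P\mat Q$ with $\mat Q$ polynomial of rank $p$, so
\[
x^{\vec\sigma}\mat W_p=\bigl(x^{\vec\sigma}\mat Px^{-\vec t\,'}\bigr)\,x^{\vec t\,'}\mat Q .
\]
The first factor is invertible over $\K[[x^{-1}]]$, so by the Cauchy--Binet formula it does not change the largest degree of a $p\times p$ minor. Every nonzero $p\times p$ minor of $x^{\vec t\,'}\mat Q$ has degree at least $t'_1+\dots+t'_p$. This proves (R2).

For an integer $\theta$, the vectors of $\mathcal M_I$ of $\vec\sigma$-degree less than $\theta$ form a $\K$-space of dimension $\sum(\theta-t'_i)_+$, by the predictable-degree property. If such a vector vanishes beyond coordinate $i$, then its $i$th coordinate is a multiple of $x^{e_i}$ of degree less than $\theta-\sigma_i$. Filtering by $i$ bounds the dimension by $\sum(\theta-t_i)_+$. Both sides of (R3) are affine between consecutive integers, so (R3) holds for real $\theta$.

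Finally let $I=\{1,\dots,m\}$. The rows of $\mat B\mat V'$ then generate $\Ser^{1\times m}$. Thus the columns of $\mat V'$ lie in $\mathcal M$, and $\mat V'^{-1}=\mat X\mat B$ for some $\mat X$ over $\Ser$. For $\mat p\in\mathcal M$ the entries of $\mat V'^{-1}\mat p$ are both power series and Laurent polynomials, hence polynomials. So $\mat V'$ is a basis of $\mathcal M$.
\end{proof}

We call this step \emph{reducing the window $I$}. Its \emph{weight} is $|I|^{\omega}\gap(I)$, with the gap taken before the step.

\begin{exmp}
The lemma does not depend on $m$ being a power of two, so take $m=3$. Let the only nonzero row of $\mat A$ be $[1,x,x^{2}]$, with $d=3$ and $\vec s=0$. The frame $\mat I$ has profile $(3,0,0)$. Reducing $\{1,2\}$, of gap $3$, and then $\{2,3\}$, of gap $2$, can give the frames
\[
\begin{bmatrix}x&0&0\\-1&x^{2}&0\\0&0&1\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}x&0&0\\-1&x&0\\0&-1&x\end{bmatrix},
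\]
with profiles $(1,2,0)$ and $(1,1,1)$. The second is a minimal order basis. \qed
\end{exmp}

\subsection{Choosing the Windows}\label{sec:schedule}

We now look for a short sequence of windows of small total weight that ends with $\{1,\dots,m\}$. This subsection uses only (R1)--(R3).

By (R3) and the equality of sums, we also have $\sum_{I}(t'_i-\theta)_+\le\sum_{I}(t_i-\theta)_+$. Taking for $\theta$ the extreme values of $\vec t$ on $I$ in the two inequalities gives
\begin{equation}\label{eq:range}
\min_{j\in I}t_j\le t'_i\le\max_{j\in I}t_j\qquad(i\in I).
\end{equation}
Hence reducing $I$ does not increase the gap of an interval containing $I$. In particular all gaps stay at most $d$.

A single misplaced entry can make the gap large, so we need a second measure. Consider an interval $J$ of length $\ell$, with its elements numbered $1,\dots,\ell$. Let $S(p)=t_1+\dots+t_p$, and let $S^{*}(p)$ be the sum of the $p$ smallest entries in $J$. For $0\le p\le\ell$ and real $\theta$ put
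\begin{equation}\label{eq:f}
f_J(p,\theta)=\sum_{i\le p}(t_i-\theta)_++\sum_{i>p}(\theta-t_i)_+
=S(p)-p\theta+\sum_{i=1}^{\ell}(\theta-t_i)_+ .
\end{equation}
The minimum over $\theta$ is $S(p)-S^{*}(p)$. It is attained at the $p$th smallest entry, or at the smallest entry if $p=0$. The \emph{disorder} of $J$ is
\[
\dis(J)=\max_p\min_\theta f_J(p,\theta)=\max_p\bigl(S(p)-S^{*}(p)\bigr).
\]
By (R1)--(R3) and (\ref{eq:f}), reducing a window inside $J$ increases none of $S(p)$, $f_J(p,\theta)$ and $\dis(J)$. It does not decrease $S^{*}(p)=\max_\theta\,(p\theta-\sum_i(\theta-t_i)_+)$.

The first lemma says that small windows convert a bound on the disorder into a bound on the gap.

\begin{lem}\label{lem:sweep}
Let $J$ have length $N\rho$ with $4\mid N$, and let $\dis(J)\le\tau$. There is a sequence of at most $3N$ windows inside $J$, each of length $2\rho$ or $4\rho$, whose reduction leaves $\gap(J)\le2\tau/\rho$.
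\end{lem}
\begin{proof}
Divide $J$ into cells $1,\dots,N$ of length $\rho$, and let $\epsilon=\tau/\rho$. Using the initial entries, choose $\theta_0\le\dots\le\theta_N$ with $f_J(j\rho,\theta_j)\le\tau$. These inequalities remain true throughout. Put $\theta_{-1}=-\infty$ and $\theta_{N+1}=+\infty$, and consider the conditions
\[
U_j:\ \text{all entries of cell $j$ are}\le\theta_{j+1}+\epsilon,\qquad
L_j:\ \text{all entries of cell $j$ are}\ge\theta_{j-2}-\epsilon .
\]
The conditions $U_N$ and $L_1$ always hold.

Whenever the union of cells $j$ and $j+1$ is sorted, $U_j$ and $L_{j+1}$ hold. Indeed, if $a$ is the largest entry of cell $j$, then the $\rho$ entries of cell $j+1$ are at least $a$, so $\rho(a-\theta_{j+1})\le f_J((j+1)\rho,\theta_{j+1})\le\tau$. The argument for $L_{j+1}$ is symmetric and uses $f_J((j-1)\rho,\theta_{j-1})$.

Once all $U_j$ hold, they survive the reduction of any union of consecutive cells. For the last cell of the window this follows from (\ref{eq:range}) and the monotonicity of the $\theta_j$. For its other cells it follows from the previous paragraph. The same is true of the $L_j$.

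We make four passes. The first reduces the pairs of cells $(1,2),(2,3),\dots,(N-1,N)$, after which all $U_j$ hold. The second reduces the same pairs in reverse order, after which all $L_j$ hold too. From then on, an entry of cell $j$ exceeds an entry of a cell $j'\ge j+3$ by at most $2\epsilon$. The third pass reduces the groups of cells $(1,\dots,4),(5,\dots,8),\dots$.

Now cut $J$ after cells $2,6,\dots,N-2$. Two cells on opposite sides of a cut either lie in one sorted group or have indices at least three apart. So an entry before a cut exceeds an entry after it by at most $2\epsilon$. The fourth pass reduces the pieces into which the cuts divide $J$. This sorts each piece and, by (\ref{eq:range}), preserves the bound across the cuts. The number of windows is $2(N-1)+N/4+(N/4+1)\le3N$.
\end{proof}

Using this lemma at increasing scales, we pay for the disorder of an interval and almost nothing for its gap. Let $\gamma=768/(1-2^{2-\omega})$.

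\begin{lem}\label{lem:scales}
Let $\lambda\ge2$ be an integer. Let $J$ have length $\ell\ge2^{\lambda}$, a power of two, and let $\dis(J)\le\tau$. There is a sequence of at most $6\cdot2^{\lambda}$ windows inside $J$, whose lengths are powers of two and the last of which is $J$, with total weight at most
\[
\gamma\bigl(\ell^{\omega-1}\tau+2^{-\lambda}\ell^{\omega}d\bigr).
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:sweep} with $\rho=\ell/2^{k}$ for $k=\lambda,\lambda-1,\dots,2$, and then reduce $J$. In the first round the gaps are at most $d$, so its weight is at most $3\cdot2^{\lambda}(4\ell/2^{\lambda})^{\omega}d\le192\cdot2^{-\lambda}\ell^{\omega}d$. In a round with $k<\lambda$ the gaps are at most $4\tau/\rho$, by the round before. Its weight is at most
\[
3\cdot2^{k}(4\rho)^{\omega}\cdot4\tau/\rho\le768\cdot2^{-k(\omega-2)}\ell^{\omega-1}\tau .
\]
The last window has gap at most $8\tau/\ell$, and so weight at most $8\ell^{\omega-1}\tau$. Adding these bounds gives the claim.
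\end{proof}

We refer to this sequence as \emph{merging} $J$. It will be applied to intervals whose halves are sorted.

\begin{lem}\label{lem:two}
Let $J$ consist of two sorted halves of length $r$. Then $\dis(J)\le f_J(r,\theta)$ for every $\theta$, and merging $J$ lowers $S(r)$ by at least $\dis(J)/2$.
\end{lem}
\begin{proof}
For $0\le k\le r$ let
\[
\mu_k=\sum_{i=r-k+1}^{r}t_i-\sum_{i=r+1}^{r+k}t_i=2S(r)-S(r-k)-S(r+k).
\]
The $p$ smallest entries of $J$ can be taken to be a prefix of the first half together with a prefix of the second. So they arise from the first $p$ entries by exchanging some $k$ entries of the first half for $k$ entries of the second. As the halves are sorted, $S(p)-S^{*}(p)\le\mu_k$. Thus $\dis(J)\le\mu_k$ for some $k$, and clearly $\mu_k\le f_J(r,\theta)$.

After merging, $J$ is sorted, so its new prefix sum function $S'$ is convex. Also $S'\le S$. Hence
\[
S'(r)\le\tfrac12\bigl(S'(r-k)+S'(r+k)\bigr)\le\tfrac12\bigl(S(r-k)+S(r+k)\bigr)=S(r)-\mu_k/2 .\qedhere
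\]
\end{proof}

Algorithm~\ref{alg:order} gives the whole sequence of windows. It has three constants: a rational $\eta>0$, a power of two $\kappa\ge2$, and the integer $\lambda\ge2$ used in merging. We choose them in this order so that each of
\begin{equation}\label{eq:consts}
\gamma\eta,\qquad\kappa^{1-\omega},\qquad4\gamma\kappa^{2-\omega},\qquad\gamma\kappa^{3}2^{-\lambda}/\eta,\qquad\gamma2^{-\lambda}
\end{equation}
is at most $1/20$. This is possible because $\omega>2$, and the constants depend only on $\omega$.

\begin{algorithm}[t]
\caption{$\mathrm{WindowReduction}(\mat A,d,\vec s)$}\label{alg:order}
\begin{algorithmic}[1]
\REQUIRE $\mat A\in\K[x]^{m\times m}$ of degree less than $d$, with $m\ge\kappa2^{\lambda}$ a power of two; $\vec s$ nondecreasing.
\ENSURE An $\vec s$-minimal order basis of $\mat A$ at order $d$, of degree $O(d)$.
\STATE Starting from $\mat V=\mat I$, divide $\{1,\dots,m\}$ into $\kappa$ blocks of length $r=m/\kappa$ and reduce each block.
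\STATE While the union $J$ of some two adjacent blocks has $\dis(J)>\tau_0:=\eta md/\kappa^{2}$, merge $J$.
\STATE Reduce the two halves of $\{1,\dots,m\}$.
\STATE Merge $\{1,\dots,m\}$ and return the resulting frame.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:schedule}
Algorithm~\ref{alg:order} reduces at most $\beta$ windows, where $\beta$ depends only on $\omega$. Their lengths are powers of two, and their total weight is at most $\frac34m^{\omega}d$.
\end{lem}
\begin{proof}
Step 1 has weight at most $\kappa^{1-\omega}m^{\omega}d$. Step 3 has weight at most $2(m/2)^{\omega}d\le\frac12m^{\omega}d$.

In Step 2 all blocks are sorted before and after each merge. Let $S$ and $S^{*}$ refer to $\{1,\dots,m\}$, and let $\Phi=\sum_{j=1}^{\kappa-1}S(jr)$. Initially $S(p)-S^{*}(p)\le md/2$, because the $p$ smallest entries arise from the first $p$ by at most $m/2$ exchanges with later entries. Since $S(p)\ge S^{*}(p)$ and $S^{*}(p)$ never decreases, $\Phi$ can drop by at most $\kappa md/2$ in all. By Lemma~\ref{lem:two}, merging a pair of disorder $\tau$ lowers $\Phi$ by at least $\tau/2$. The disorders of the merged pairs therefore add up to at most $\kappa md$, and there are at most $\kappa md/\tau_0=\kappa^{3}/\eta$ merges. This bounds the number of windows. By Lemma~\ref{lem:scales}, Step 2 has weight at most
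\[
\gamma\Bigl((2r)^{\omega-1}\kappa md+\frac{\kappa^{3}}{\eta}2^{-\lambda}m^{\omega}d\Bigr)
\le\Bigl(4\gamma\kappa^{2-\omega}+\frac{\gamma\kappa^{3}2^{-\lambda}}{\eta}\Bigr)m^{\omega}d .
\]

Let $B_1,\dots,B_\kappa$ be the blocks. When Step 2 ends there are numbers $\theta_1,\dots,\theta_{\kappa-1}$ with
\[
\sum_{i\in B_j}(t_i-\theta_j)_++\sum_{i\in B_{j+1}}(\theta_j-t_i)_+\le\tau_0 .
\]
Summing $\theta_j-\theta_{j+1}=(\theta_j-t_i)+(t_i-\theta_{j+1})$ over $i\in B_{j+1}$ gives $r(\theta_j-\theta_{j+1})\le2\tau_0$. Let $\theta=\theta_{\kappa/2}$. For $j\le\kappa/2$ we get $r(\theta_j-\theta)\le(\kappa-2)\tau_0$, and so $\sum_{i\in B_j}(t_i-\theta)_+\le\kappa\tau_0$. In the same way $\sum_{i\in B_{j+1}}(\theta-t_i)_+\le\kappa\tau_0$ for $j\ge\kappa/2$. Hence
\[
f_{\{1,\dots,m\}}(m/2,\theta)\le\kappa^{2}\tau_0=\eta md .
\]
This still holds after Step 3, and Lemma~\ref{lem:two} then gives $\dis(\{1,\dots,m\})\le\eta md$. So Step 4 has weight at most $\gamma(\eta+2^{-\lambda})m^{\omega}d$. By the choice of the five quantities (\ref{eq:consts}), the total weight is at most $(\frac12+\frac5{20})m^{\omega}d$.
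\end{proof}

Each window multiplies the height by at most a constant, and there are at most $\beta$ windows. So all frames have height $O(d)$. By Lemma~\ref{lem:window}, Algorithm~\ref{alg:order} is correct and costs $O(\Cost(m,d))$ apart from the order bases requested by its windows.

\subsection{The Recursion}

Lemma~\ref{lem:window} asks for bases whose degree is at most the order, so the output must be trimmed.

\begin{lem}\label{lem:trim}
From an $\vec s$-minimal basis $\mat V$ of $\mathcal M$ of degree $O(d)$, we can obtain one of degree at most $d$ with $O(m^{\omega}+m^{2}d)$ operations.
\end{lem}
\begin{proof}
Take as candidates the columns of $x^{d}\mat I$ and the nonzero columns of $\mat V\bmod x^{d}$. They lie in $\mathcal M$ and have degree at most $d$. List them by nondecreasing $\vec s$-degree, and keep each one whose leading vector is independent of the earlier ones. This is a column rank profile computation. Call the result $\mat P$.

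Let $\mat v$ be a column of $\mat V$ of $\vec s$-degree $u$. The part of its leading vector in the coordinates with $u-s_i<d$ is either zero or the leading vector of $\mat v\bmod x^{d}$. For any other coordinate $i$, column $i$ of $x^{d}\mat I$ has $\vec s$-degree at most $u$. So the leading vector of $\mat v$ is spanned by those of candidates of $\vec s$-degree at most $u$. It follows that, for every $u$, the matrix $\mat P$ has at least as many columns of $\vec s$-degree at most $u$ as $\mat V$ has. Thus $\mat P$ is square and $\vec s$-reduced with $\deg\det\mat P\le\deg\det\mat V$, and so it is a basis of $\mathcal M$.
\end{proof}

\begin{thm}\label{thm:order}
Let $\mat A\in\K[x]^{r\times m}$ with $r\le m$, let $d\ge1$, and let $\vec s\in\Z^{m}$ be any shift. An $\vec s$-minimal order basis of $\mat A$ at order $d$, of degree at most $d$, can be computed deterministically with a cost of $O(\Cost(m,d))$.
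\end{thm}
\begin{proof}
Add zero rows and columns to make $\mat A$ square of dimension a power of two, and give the new columns shifts greater than $\max\vec s+d$. The original module is generated by vectors of degree at most $d$. By the predictable-degree property, the columns of shifted degree at most $\max\vec s+d$ in a minimal basis for the enlarged problem therefore solve the original problem. So we may assume that $r=m$ is a power of two.

Each call truncates its input at its order, sorts its shift by permuting coordinates, runs Algorithm~\ref{alg:order} with recursive calls for the windows, and applies Lemma~\ref{lem:trim}. We use Theorem~\ref{thm:pm} instead when the dimension is less than $\kappa2^{\lambda}$, or when the depth reaches the least integer $k_0\geq0$ with $(4/3)^{k_0}\ge\log(2d)$.

By Lemma~\ref{lem:schedule} there are at most $\beta^{k}$ calls $(m_j,d_j)$ at depth $k$. They satisfy $m_j\le m$, $1\le d_j\le d$ and $\sum_jm_j^{\omega}d_j\le(3/4)^{k}m^{\omega}d$. The terms $m_j^{\omega}d_j$ of the calls that run Algorithm~\ref{alg:order} thus add up to at most $4m^{\omega}d$. The terms $m_j^{\omega}d_j\log(2d_j)$ at depth $k_0$ add up to at most $m^{\omega}d$. All remaining costs, including the whole cost of a call of bounded dimension, are $O(m^{2}d\log^{c+1}(2md))$ per call. The number of calls is $O(\beta^{k_0})$, which is bounded by a fixed power of $\log(2d)$, up to a constant. Increasing $c$ completes the proof.
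\end{proof}

\section{Kernel Bases and Remainders}\label{sec:kernel}

We now reduce further problems to order bases, taking care that no factor $\log n$ enters the leading term.

\subsection{Kernel Bases}

The method here is that of Zhou, Labahn and Storjohann \cite{ZLS12}. Neiger and Pernet \cite{NP21} observed that it loses no factor $\log n$. We go through it in order to obtain the bound in terms of $\Cost$.

\begin{lem}\label{lem:kernel}
Let $\mat A\in\K[x]^{r\times n}$ have rank $r$. Let $\vec s\in\N^{n}$ satisfy $\cdeg\mat A\le\vec s$ and $|\vec s|\le\xi$, where $\xi\ge n$. An $\vec s$-minimal kernel basis of $\mat A$ can be computed with a cost of $O(\Cost(n,\xi/n))$.
\end{lem}
\begin{proof}
Replacing $\mat A$ by $\diag(\mat A,\mat I_n)$, with shift zero on the new columns, and doubling $\xi$, we may assume $n\le6r$. We recurse on $r$, keeping this assumption and the value of $\xi$.

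Let $\sigma=\lceil\xi/r\rceil$. By Theorem~\ref{thm:order}, compute an $\vec s$-minimal order basis $\mat P$ of $\mat A$ at order $\sigma$, and let $\vec t=\cdeg_{\vec s}\mat P$. The module $\col\mat P$ is defined by $r\sigma$ linear conditions over $\K$, so $|\vec t|=|\vec s|+\deg\det\mat P\le\xi+r\sigma$. Arrange the columns as $\mat P=[\mat P_1,\mat P_2]$ with $\mat A\mat P=[0,x^{\sigma}\mat A']$, where the $n'$ columns of $\mat A'$ are nonzero. Their degrees are bounded by the corresponding numbers $s'_j=t_j-\sigma$, which are therefore nonnegative. Since $\mat A'$ has rank $r$,
\[
r\le n'\le(\xi+r\sigma)/\sigma\le2r\qquad\text{and}\qquad|\vec s\,'|\le\xi+r\sigma-n'\sigma\le\xi .
\]
If $\mat N'$ is an $\vec s\,'$-minimal kernel basis of $\mat A'$, then $\diag(\mat I,\mat N')$ is a $\vec t$-minimal kernel basis of $\mat A\mat P$. The kernel of $\mat A$ lies in $\col\mat P$, so $[\mat P_1,\mat P_2\mat N']$ is an $\vec s$-minimal kernel basis of $\mat A$.

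If $r=1$, then $\mat A'$ has at most two entries and one gcd gives $\mat N'$. Otherwise split the rows of $\mat A'$ into halves $\mat A'_u$ and $\mat A'_d$. Recursively compute an $\vec s\,'$-minimal kernel basis $\mat N_1$ of $\mat A'_u$, and then a $(\cdeg_{\vec s\,'}\mat N_1)$-minimal kernel basis $\mat N_2$ of $\mat A'_d\mat N_1$. We can take $\mat N'=\mat N_1\mat N_2$. Both inputs have full row rank, at least $r/3$ rows and at most $2r$ columns. Their shifts have sum at most $\xi$ by Theorem~\ref{thm:kerdeg}. The same theorem shows that Lemma~\ref{lem:unbal} applies to all the products, and Lemma~\ref{lem:halve} gives the cost.
\end{proof}

\subsection{Remainders without Lifting}

We expand rational functions as Laurent series in $x^{-1}$. The \emph{fractional part} of such a series consists of its terms with negative exponent. The next proof uses the block diagonalization from the inversion algorithms of \cite{JV05,ZLS15}, but carries along only a truncated fractional part. Truncations of an inverse with a different order in each column were computed in \cite{ZL16,NPV24} by high-order lifting.

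\begin{lem}\label{lem:frac}
Let $\mat F\in\K[x]^{n\times n}$ be nonsingular. Let $\vec s,\vec\ell\in\N^{n}$ satisfy $\cdeg\mat F\le\vec s$ and $|\vec s|,|\vec\ell|\le\xi$, where $\xi\ge n$. With a cost of $O(\Cost(n,\xi/n))$ we can compute, for all $i$ and $j$, the coefficients of $x^{-1},\dots,x^{-s_i-\ell_j}$ in $(\mat F^{-1})_{ij}$.
\end{lem}
\begin{proof}
For $n=1$ this is a power series inversion. Otherwise split the rows of $\mat F$ into halves $\mat F_u$ and $\mat F_d$. Compute $\vec s$-minimal kernel bases $\mat N_1$ of $\mat F_d$ and $\mat N_2$ of $\mat F_u$, and the products $\mat D_1=\mat F_u\mat N_1$ and $\mat D_2=\mat F_d\mat N_2$. These are square, and they are nonsingular because $\mat F\mat N_1$ and $\mat F\mat N_2$ have full column rank. From $\mat F[\mat N_1,\mat N_2]=\diag(\mat D_1,\mat D_2)$ we get
\[
\mat F^{-1}=[\mat N_1\mat D_1^{-1},\ \mat N_2\mat D_2^{-1}].
\]
Consider one half $\mat N\mat D^{-1}$, and let $\vec\ell$ now denote the part of the list that belongs to its columns. With $\vec t=\cdeg_{\vec s}\mat N$ we have $\cdeg\mat D\le\vec t$ and $|\vec t|\le\xi$. A recursive call on $(\mat D,\vec t,\vec\ell)$ gives the matrix $\mat Y$ whose entry $(k,j)$ is the fractional part of $(\mat D^{-1})_{kj}$, cut off after $x^{-t_k-\ell_j}$. Since $\deg\mat N_{ik}\le t_k-s_i$, entry $(i,j)$ of $\mat N(\mat D^{-1}-\mat Y)$ is a polynomial plus a series of degree less than $-s_i-\ell_j$. So the required coefficients are those of $\mat N\mat Y$.

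Let $d=\lceil\xi/n\rceil$. The entry of $\mat E_{\vec s}\mat N\mat Y\mat E_{\vec\ell}^{T}$ in row $(i,a)$ and column $(j,b)$ is $x^{(a+b)d}(\mat N\mat Y)_{ij}$. As $(\lfloor s_i/d\rfloor+\lfloor\ell_j/d\rfloor+2)d>s_i+\ell_j$, the coefficients of $x^{-1},\dots,x^{-2d}$ in this matrix include all the required ones. By (L1) we have $\mat E_{\vec s}\mat N=\bar{\mat N}\mat E_{\vec t}$ with $\deg\bar{\mat N}<d$. It is therefore enough to multiply $\bar{\mat N}$ by the terms $x^{-1},\dots,x^{-3d}$ of $\mat E_{\vec t}\mat Y\mat E_{\vec\ell}^{T}$, which are copied from $\mat Y$. This is one product in dimension at most $2n$ and degree $O(d)$. The bound follows from Lemmas~\ref{lem:mult}--\ref{lem:unbal} and~\ref{lem:kernel}.
\end{proof}

\begin{lem}\label{lem:rem}
Let $\mat F\in\K[x]^{n\times n}$ be nonsingular of degree at most $d$, and let $\vec\delta\in\N^{n}$ with $|\vec\delta|\le nd$. With a cost of $O(\Cost(n,d))$ we can compute a polynomial matrix $\mat R$ of degree less than $d$, with $n$ rows and at most $2n$ columns, such that for every polynomial vector $\mat w$
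\[
\mat E_{\vec\delta}^{T}\mat w\in\col\mat F\iff\mat R\mat w=\mat F\mat q\ \text{ for some }\mat q\in\K[x]^{n}.
\]
In that case $\mat q$ is unique, and $\deg\mat q<\deg\mat w$ if $\mat w\ne0$.
\end{lem}
\begin{proof}
Write $\mat F^{-1}\mat E_{\vec\delta}^{T}=\mat Q+\mat S$, with $\mat Q$ polynomial and $\mat S$ the fractional part. Then $\mat R=\mat F\mat S=\mat E_{\vec\delta}^{T}-\mat F\mat Q$ is polynomial of degree less than $d$. The equivalence is clear, and $\mat q=\mat S\mat w$. Only the terms $x^{-1},\dots,x^{-d}$ of $\mat S$ contribute to the nonnegative powers in $\mat F\mat S$. Column $(j,a)$ of $\mat S$ is the fractional part of $x^{ad}\mat F^{-1}e_j$ with $ad\le\delta_j$. So these terms are given by Lemma~\ref{lem:frac} with $\vec s=(d,\dots,d)$ and $\vec\ell=\vec\delta$, and one product gives $\mat R$.
\end{proof}

As in \cite{GJV03}, a reduced form can now be found as a minimal denominator of a strictly proper fraction.

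\begin{lem}\label{lem:reduce}
Let $\mat F\in\K[x]^{n\times n}$ be nonsingular of degree at most $d$. A column reduced basis of $\col\mat F$ can be computed with a cost of $O(\Cost(n,d))$.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:rem} with $\vec\delta=0$, so that $\mat E_{\vec\delta}=\mat I$. The map $(\mat w,\mat q)\mapsto\mat w$ is an isomorphism from the kernel of $[\mat R,-\mat F]$ onto $\col\mat F$. Compute a kernel basis that is minimal for the shift $(d,\dots,d)$. Since $\deg\mat q<\deg\mat w$, its leading vectors vanish in the last $n$ rows. Its first $n$ rows therefore form a column reduced matrix.
\end{proof}

\section{Determining the Diagonal Entries}\label{sec:diag}

The diagonal is found by the recursion of \cite{ZL16,LNZ17}, whose expensive step is a column basis. We use the factorization of Zhou and Labahn \cite{ZL13}, but apply it to a matrix of uniformly small degree, so that no search for degrees is needed. Lemma~\ref{lem:reduce} then restores the bound on the sum of the column degrees.

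\begin{lem}\label{lem:colbasis}
Let $\mat A\in\K[x]^{r\times n}$ have rank $r<n$. Let $\vec s\in\N^{n}$ satisfy $\cdeg\mat A\le\vec s$ and $|\vec s|\le\xi$, where $\xi\ge n$. A column basis of $\mat A$ whose column degrees sum to at most $\xi$ can be computed with a cost of $O(\Cost(n,\xi/n))$.
\end{lem}
\begin{proof}
Let $d=\lceil\xi/n\rceil$, write $\mat A=\bar{\mat A}\mat E_{\vec s}$, and put
\[
\tilde{\mat A}=\begin{bmatrix}\Dl_{\vec s}\\ \bar{\mat A}\end{bmatrix}.
\]
This matrix has degree at most $d$, with $\bar n\le2n$ columns and $\tilde r=\bar n-n+r$ rows. By (L2) it has full row rank,
\begin{equation}\label{eq:restrict}
\col\mat A=\{\mat v:(0,\mat v)\in\col\tilde{\mat A}\},
\end{equation}
and $\K[x]^{\tilde r}/\col\tilde{\mat A}\cong\K[x]^{r}/\col\mat A$. The dimension of this quotient over $\K$ is at most the degree of any nonzero $r\times r$ minor of $\mat A$, hence at most $\xi$.

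By Lemma~\ref{lem:kernel} with shift $(d,\dots,d)$, compute a kernel basis $\mat N$ of $\tilde{\mat A}$. Its column degrees $\vec u$ have sum at most $2nd$. Write $\mat N=\bar{\mat N}\mat E_{\vec u}$. By (L3), $\mat N^{T}\mat g=0$ if and only if $\bar{\mat N}^{T}\mat g=\Dl_{\vec u}^{T}\mat z$ for a polynomial vector $\mat z$. This $\mat z$ is unique, and $\deg\mat z<\deg\mat g$ when $\mat g\neq0$. The matrix $[\bar{\mat N}^{T},-\Dl_{\vec u}^{T}]$ has degree at most $d$ and dimensions in $O(n)$. It has full row rank, by (L3) and because $\mat N^{T}$ has. The first $\bar n$ rows of a kernel basis of it, minimal for the shift $(d,\dots,d)$, thus form a column reduced kernel basis $\mat G^{T}$ of $\mat N^{T}$.

Since $\tilde{\mat A}\mat N=0$, we have $\tilde{\mat A}=\mat T\mat G$ for some $\mat T\in\K[x]^{\tilde r\times\tilde r}$. The predictable-degree property gives $\deg\mat T\le d$. A kernel is a direct summand, so $\mat G$ has a polynomial right inverse. Hence $\col\mat T=\col\tilde{\mat A}$, and $\mat G(0)$ has rank $\tilde r$. Choose a set $J$ of $\tilde r$ independent columns of $\mat G(0)$. Then $\mat T=\tilde{\mat A}_J\mat G_J^{-1}\bmod x^{d+1}$, which we compute by Lemma~\ref{lem:mult}.

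By Lemma~\ref{lem:reduce}, replace $\mat T$ by a column reduced basis of $\col\mat T$. Its column degrees $\vec t$ now satisfy $|\vec t|=\deg\det\mat T\le\xi$. Compute a $\vec t$-minimal kernel basis of its first $\bar n-n$ rows (the identity if $\bar n=n$), and multiply its last $r$ rows by that basis. The result is a column basis of $\mat A$ by (\ref{eq:restrict}). Theorem~\ref{thm:kerdeg} and Lemma~\ref{lem:unbal} bound its column degrees and the cost of the product.
\end{proof}

\begin{thm}\label{thm:diag}
Let $\mat F\in\K[x]^{n\times n}$ be nonsingular with $|\cdeg\mat F|\le\xi$, where $\xi\ge n$. The diagonal entries of its Hermite form can be computed deterministically with a cost of $O(\Cost(n,\xi/n))$.
\end{thm}
\begin{proof}
If $n=1$, make $\mat F$ monic. Otherwise split its rows into halves $\mat F_u$ and $\mat F_d$. Let $\mat G_1$ be the column basis of $\mat F_u$ given by Lemma~\ref{lem:colbasis}. Let $\mat G_2=\mat F_d\mat N$, where $\mat N$ is a $(\cdeg\mat F)$-minimal kernel basis of $\mat F_u$. Then $\mat G_1$ is a basis of the projection of $\col\mat F$ on the upper coordinates, and $\mat G_2$ is a basis of $\{\mat v:(0,\mat v)\in\col\mat F\}$. The two diagonal blocks of the Hermite form of $\mat F$ are bases of the same two modules. So they are the Hermite forms of $\mat G_1$ and $\mat G_2$, and we recurse on these. The column degrees of each sum to at most $\xi$, so Lemma~\ref{lem:halve} applies.
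\end{proof}

\section{Hermite Normal Form}\label{sec:hermite}

\subsection{The Remaining Entries}

Once the diagonal degrees are known, the columns of the Hermite form are the solutions of a linear system with known degree bounds. This is the approach of \cite{GS11,ZL16}. With the remainders of Lemma~\ref{lem:rem}, one order basis solves the system; see Algorithm~\ref{alg:hermite}.

\begin{algorithm}[t]
\caption{$\mathrm{HermiteForm}(\mat F,d)$}\label{alg:hermite}
\begin{algorithmic}[1]
\REQUIRE $\mat F\in\K[x]^{n\times n}$ nonsingular, of degree at most $d$, with $d\ge1$.
\ENSURE The Hermite form $\mat H$ of $\mat F$.
\STATE Compute the diagonal degrees $\vec\delta$ of $\mat H$ by Theorem~\ref{thm:diag}.
\STATE Compute the matrix $\mat R$ of Lemma~\ref{lem:rem}, and let $b_{(i,a)}=\min(d-1,\delta_i-ad)$.
\STATE Compute an order basis $\mat P$ of $[\mat R,-\mat F]$ at order $2d$, minimal for the shift $-(\vec b,d-1,\dots,d-1)$. Let $t_j$ be the shifted degree of its column $\mat p_j$.
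\STATE Let $\mat W$ consist of the vectors $x^{k}\mat p_j$ with $0\le k\le-t_j$, without their last $n$ entries. Put $\mat H'=\mat E_{\vec\delta}^{T}\mat W$.
\STATE Return $\mat H'\Gamma^{-1}$, where $\Gamma$ is the constant term of $x^{-\vec\delta}\mat H'$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:hermite}
Algorithm~\ref{alg:hermite} is correct and costs $O(\Cost(n,d))$.
\end{lem}
\begin{proof}
We have $|\vec\delta|=\deg\det\mat F\le nd$. The matrix $x^{-\vec\delta}\mat H$ is over $\K[x^{-1}]$ with constant term $\mat I$. So $\mat H$ is $(-\vec\delta)$-reduced with all shifted degrees zero. By the predictable-degree property, its columns form a $\K$-basis of
\[
\mathcal V=\{\mat v\in\col\mat F:\deg v_i\le\delta_i\text{ for all }i\}.
\]
A vector with $\deg v_i\le\delta_i$ for all $i$ is uniquely of the form $\mat E_{\vec\delta}^{T}\mat w$ with $\deg w_{(i,a)}\le b_{(i,a)}$, and every such $\mat w$ occurs. By Lemma~\ref{lem:rem}, the vector lies in $\mathcal V$ if and only if $\mat R\mat w=\mat F\mat q$ for a (unique) $\mat q$ of degree at most $d-1$. Under these degree bounds $\deg(\mat R\mat w-\mat F\mat q)<2d$, so the equation holds as soon as it holds modulo $x^{2d}$.

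Thus $(\mat w,\mat q)\mapsto\mat E_{\vec\delta}^{T}\mat w$ maps the vectors of shifted degree at most $0$ in $\col\mat P$ bijectively onto $\mathcal V$. The vectors $x^{k}\mat p_j$ of Step 4 form a $\K$-basis of the former space. So there are exactly $n$ of them, and $\mat H'=\mat H\Gamma'$ for some $\Gamma'\in\mathrm{GL}_n(\K)$. Taking the constant term of $x^{-\vec\delta}\mat H'$ shows that $\Gamma'=\Gamma$.

Steps 1--3 cost $O(\Cost(n,d))$ by Theorem~\ref{thm:diag}, Lemma~\ref{lem:rem} and Theorem~\ref{thm:order}. Step 4 copies coefficients. Step 5 multiplies $n+|\vec\delta|\le2nd$ rows of coefficients by $\Gamma^{-1}$, at a cost of $O(n^{\omega}d)$.
\end{proof}

\begin{exmp}
Let $\mat F=\left[\begin{smallmatrix}x&1\\1&x\end{smallmatrix}\right]$ and $d=1$. Then $\vec\delta=(0,2)$, $\vec b=0$, and
\[
\mat E_{\vec\delta}^{T}=\begin{bmatrix}1&0&0&0\\0&1&x&x^{2}\end{bmatrix},\qquad
\mat R=\begin{bmatrix}1&0&-1&0\\0&1&0&1\end{bmatrix}.
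\]
The constant solutions of $\mat R\mat w=\mat F\mat q$ have $\mat q=0$ and are spanned by $\mat w=(1,0,1,0)^{T}$ and $\mat w=(0,-1,0,1)^{T}$. They give $\mat H=\left[\begin{smallmatrix}1&0\\x&x^{2}-1\end{smallmatrix}\right]$. \qed
\end{exmp}

\begin{cor}
The determinant of a nonsingular $\mat F\in\K[x]^{n\times n}$ of degree at most $d$ can be computed deterministically with a cost of $O(\Cost(n,d))$.
\end{cor}
\begin{proof}
The matrix $\mat X=\mat H^{-1}\mat F=(x^{-\vec\delta}\mat H)^{-1}x^{-\vec\delta}\mat F$ is unimodular of degree at most $d$. It is obtained from one inversion and one product of series in $x^{-1}$ with $d+1$ terms. Then $\det\mat F=\det\mat X(0)\prod_ih_{ii}$.
\end{proof}

\subsection{Unbalanced Degrees}

It remains to replace the degree by $D(\mat F)/n$. Reductions of this kind are due to \cite[Section 6]{GSSV12} and \cite[Section 6]{LNZ17}; we include a short proof in our notation.

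\begin{lem}\label{lem:balance}
Let $\mat F\in\K[x]^{n\times n}$ be nonsingular and let $d=\max(1,\lceil D(\mat F)/n\rceil)$. By copying coefficients we can build a nonsingular matrix of dimension at most $3n$ and degree at most $d$ whose Hermite form has the Hermite form of $\mat F$ as its trailing $n\times n$ block.
\end{lem}
\begin{proof}
Choose an entry $f_{ij}$ of largest degree, set $u_i=v_j=\max(0,\deg f_{ij})$, delete row $i$ and column $j$, and repeat. This gives $\vec u,\vec v\in\N^{n}$ with $|\vec u|=|\vec v|\le D(\mat F)$ and $\deg f_{ij}\le\max(u_i,v_j)$ for all $i,j$. Hence $\mat F=\mat E_{\vec u}^{T}\bar{\mat F}\mat E_{\vec v}$ with $\deg\bar{\mat F}<d$. The matrix
\[
\tilde{\mat F}=\begin{bmatrix}\Dl_{\vec v}&0\\ \bar{\mat F}&\Dl_{\vec u}^{T}\end{bmatrix}
\]
is square, of dimension at most $3n$ and degree at most $d$. If $\tilde{\mat F}(\mat y,\mat z)=0$, then $\mat y=\mat E_{\vec v}\mat q$ by (L2). Multiplying the second block row by $\mat E_{\vec u}^{T}$ gives $\mat F\mat q=0$, so $\mat y=0$ and $\mat z=0$. Thus $\tilde{\mat F}$ is nonsingular.

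By (L2) and (L3), $(0,\mat w)\in\col\tilde{\mat F}$ if and only if $\mat E_{\vec u}^{T}\mat w\in\col\mat F$. Move the rows $(1,0),\dots,(n,0)$ of the second block to the bottom. The vectors of $\col\tilde{\mat F}$ supported on the last $n$ rows are then exactly the vectors of $\col\mat F$. The last $n$ columns of the Hermite form of $\tilde{\mat F}$ are a basis of them, which proves the claim.
\end{proof}

Lemmas~\ref{lem:hermite} and~\ref{lem:balance} together give the main result.

\begin{thm}\label{thm:main}
Let $\K$ be a field over which $n\times n$ matrices can be multiplied in $O(n^{\omega})$ operations, where $2<\omega\le3$. There is a constant $c$, depending only on $\omega$, such that the Hermite normal form of any nonsingular $\mat F\in\K[x]^{n\times n}$ can be computed deterministically with
\[
O\bigl(n^{\omega}d+n^{2}d\log^{c}(2d)\bigr)
\]
field operations, where $d=\max(1,\lceil D(\mat F)/n\rceil)\le\max(1,\deg\mat F)$. In particular the cost is $O(n^{\omega}d)$ when $\log^{c}(2d)\le n^{\omega-2}$.
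\end{thm}

\begin{rem}\label{rem:lower}
A standard embedding (compare \cite{SS11} for Popov forms) shows that Hermite forms are at least as hard as products. For $\mat A,\mat B\in\K[x]^{n\times n}$ of degree at most $d$, the Hermite form of
\[
\begin{bmatrix}\mat I&0&0\\ \mat B&\mat I&0\\0&\mat A&x^{2d+1}\mat I\end{bmatrix}
\qquad\text{is}\qquad
\begin{bmatrix}\mat I&0&0\\0&\mat I&0\\-\mat A\mat B&\mat A&x^{2d+1}\mat I\end{bmatrix}.
\]
So a bound $o(n^{\omega}d)$ for Hermite forms would give a bound $o(n^{\omega}d)$ for polynomial matrix multiplication.
\end{rem}

\section{Conclusion}

For a fixed exponent $\omega>2$, and for degrees up to $2^{n^{\varepsilon}}$, the Hermite form of a nonsingular polynomial matrix can be computed deterministically in $O(n^{\omega}d)$ field operations. Several questions remain. Our constants are far too large for practical use, and a shorter sequence of windows, with better control of the heights, might change this. It would also be interesting to lower $c$ to the value for polynomial matrix multiplication, although for fixed $n$ this would mean improving on the half-gcd algorithm. Finally, Popov forms for arbitrary shifts can be computed deterministically in $O^{\sim}(n^{\omega}d)$ operations \cite{NV17}, and we have not shown that (\ref{eq:main}) holds for them.

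\begin{thebibliography}{99}
\small

\bibitem{B99} S. Ballet. Curves with many points and multiplication complexity in any extension of $\mathbb F_q$. \emph{Finite Fields Appl.} 5, 1999.

\bibitem{BNP26} J. Berthomieu, V. Neiger and H. Passe. Computing submatrices of the Hermite normal form of a structured polynomial matrix. In \emph{Proc. ISSAC}, 2026. arXiv:2602.08027.

\bibitem{BH74} J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math. Comp.} 28, 1974.

\bibitem{CC88} D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. \emph{J. Complexity} 4, 1988.

\bibitem{GG13} J. von zur Gathen and J. Gerhard. \emph{Modern Computer Algebra}, third edition. Cambridge University Press, 2013.

\bibitem{GJV03} P. Giorgi, C.-P. Jeannerod and G. Villard. On the complexity of polynomial matrix computations. In \emph{Proc. ISSAC}, 2003.

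\bibitem{GSSV12} S. Gupta, S. Sarkar, A. Storjohann and J. Valeriote. Triangular $x$-basis decompositions and derandomization of linear algebra algorithms over $K[x]$. \emph{J. Symbolic Comput.} 47, 2012.

\bibitem{GS11} S. Gupta and A. Storjohann. Computing Hermite forms of polynomial matrices. In \emph{Proc. ISSAC}, 2011.

\bibitem{HM91} J. L. Hafner and K. S. McCurley. Asymptotically fast triangularization of matrices over rings. \emph{SIAM J. Comput.} 20, 1991.

\bibitem{IMH82} O. H. Ibarra, S. Moran and R. Hui. A generalization of the fast LUP matrix decomposition algorithm and applications. \emph{J. Algorithms} 3, 1982.

\bibitem{JNV20} C.-P. Jeannerod, V. Neiger and G. Villard. Fast computation of approximant bases in canonical form. \emph{J. Symbolic Comput.} 98, 2020.

\bibitem{JV05} C.-P. Jeannerod and G. Villard. Essentially optimal computation of the inverse of generic polynomial matrices. \emph{J. Complexity} 21, 2005.

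\bibitem{K80} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{KEF21} P. Kirchner, T. Espitau and P.-A. Fouque. Towards faster polynomial-time lattice reduction. In \emph{Proc. CRYPTO}, 2021.

\bibitem{LNZ17} G. Labahn, V. Neiger and W. Zhou. Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix. \emph{J. Complexity} 42, 2017.

\bibitem{MS03} T. Mulders and A. Storjohann. On lattice reduction for polynomial matrices. \emph{J. Symbolic Comput.} 35, 2003.

\bibitem{NP21} V. Neiger and C. Pernet. Deterministic computation of the characteristic polynomial in the time of matrix multiplication. \emph{J. Complexity} 67, 2021.

\bibitem{NPV24} V. Neiger, C. Pernet and G. Villard. Computing Krylov iterates in the time of matrix multiplication. In \emph{Proc. ISSAC}, 2024.

\bibitem{NV17} V. Neiger and T. X. Vu. Computing canonical bases of modules of univariate relations. In \emph{Proc. ISSAC}, 2017.

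\bibitem{NS16} A. Neumaier and D. Stehl\'e. Faster LLL-type reduction of lattice bases. In \emph{Proc. ISSAC}, 2016.

\bibitem{RH23} K. Ryan and N. Heninger. Fast practical lattice reduction through iterated compression. In \emph{Proc. CRYPTO}, 2023.

\bibitem{SS11} S. Sarkar and A. Storjohann. Normalization of row reduced matrices. In \emph{Proc. ISSAC}, 2011.

\bibitem{Sch87} C. P. Schnorr. A hierarchy of polynomial time lattice basis reduction algorithms. \emph{Theoret. Comput. Sci.} 53, 1987.

\bibitem{Sh90} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.

\bibitem{S03} A. Storjohann. High-order lifting and integrality certification. \emph{J. Symbolic Comput.} 36, 2003.

\bibitem{S06} A. Storjohann. Notes on computing minimal approximant bases. In \emph{Challenges in Symbolic Computation Software}, Dagstuhl Seminar Proceedings, 2006.

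\bibitem{SL96} A. Storjohann and G. Labahn. Asymptotically fast computation of Hermite normal forms of integer matrices. In \emph{Proc. ISSAC}, 1996.

\bibitem{V96} G. Villard. Computing Popov and Hermite forms of polynomial matrices. In \emph{Proc. ISSAC}, 1996.

\bibitem{ZL13} W. Zhou and G. Labahn. Computing column bases of polynomial matrices. In \emph{Proc. ISSAC}, 2013.

\bibitem{ZL16} W. Zhou and G. Labahn. A fast, deterministic algorithm for computing a Hermite normal form of a polynomial matrix. arXiv:1602.02049, 2016.

\bibitem{ZLS12} W. Zhou, G. Labahn and A. Storjohann. Computing minimal nullspace bases. In \emph{Proc. ISSAC}, 2012.

\bibitem{ZLS15} W. Zhou, G. Labahn and A. Storjohann. A deterministic algorithm for inverting a polynomial matrix. \emph{J. Complexity} 31, 2015.

\end{thebibliography}

\end{document}
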